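# A COUNTING PROOF THAT THE ROBUST BINNED COVARIANCE MATRIX IS CONSISTENT FOR ITS FUNCTIONAL

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- Jelsema, Paul and McKean estimate a binned spatial covariance matrix from median absolute deviations of residuals and of their pairwise sums and differences. We give a short proof that this estimate converges in probability to its population functional, using Chebyshev's inequality and a count of the pairs falling in finitely many squares. We assume that the errors in each bin share one law and are pairwise mixing, that most residuals are close to the errors, and that the medians defining the functional are unique. No mixing rate, density, or condition on dependence between bins is needed. Under these conditions the estimate is also consistent for the ordinary covariance matrix if the errors are normal. For general errors that reading of the original theorem is false.

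**Key-Words:**

- *consistency; median absolute deviation; pairwise differences; mixing; fixed rank kriging.*

## 1. INTRODUCTION

Kriging from $n$ locations requires solving a linear system of order $n$, which is impractical for large datasets. Cressie and Johannesson [2] avoid this by modeling the data as

$$\mathbf Z=\mathbf X\boldsymbol\beta+\mathbf e,\qquad \operatorname{cov}(\mathbf e)=\mathbf{SVS}'+\nu^2\mathbf I_n, \tag{1.1}$$

where $\mathbf S$ has a fixed number $r$ of columns. They group the locations into $M$ bins, estimate a binned covariance matrix $\boldsymbol\Sigma_M$ from the residuals, and fit $\overline{\mathbf S}\mathbf V\overline{\mathbf S}'+\nu^2\mathbf I_M$ to the estimate. Here $\overline{\mathbf S}$ holds the bin averages of the rows of $\mathbf S$.

Jelsema *et al.* [7] proposed a robust estimate built from the median absolute deviation (MAD), and their Theorem 3.1 asserts its consistency. Their proof, the only one known to us, verifies four conditions for the asymptotic linearity of a sign process and invokes a limit theorem of Wendler [10]. It then adapts the residual theory of Hettmansperger and McKean [6], and carries the argument over to absolute values, pairwise sums and pairwise differences.

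Several related results are available. For independent observations, limit theory for the MAD was developed by Hall and Welsh [5] and Serfling and Mazumder [8]. Dehling and Fried [3] treated quantiles of pairwise differences for functionals of absolutely regular processes. Closest to our argument is the work of Sued and Yohai [9] on sums of fitted values and residuals from independent data. They start from the Glivenko–Cantelli theorem, transfer weak convergence to the residuals and then to a convolution, and finish with the weak continuity of a location functional.

Our proof needs neither linearity nor the theory of weak convergence. To bound a median it is enough to exhibit a majority. A majority can be found in finitely many small squares, and the fraction of pairs in a square is a product of two one-bin fractions. This single count handles the residuals, the absolute values, the sums and the differences. Two ingredients are borrowed. Factoring over rectangles is the textbook device for product measures (Billingsley [1], Section 2). The final recentering of the MAD is the step used in Part 2 of the proof in [7], and also by Demni *et al.* [4].

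One point about the statement needs care. The theorem in [7] names its limit $\boldsymbol\Sigma_M$, but its proof takes the target of each entry to be the corresponding MAD functional, and never identifies that functional with a covariance. We prove convergence to the functional, under weaker conditions than that proof uses. We also determine exactly when the statement holds for the ordinary covariance matrix.

We first define the estimate and its functional (Section 2) and state the theorem (Section 3). We then examine the limit and the conditions (Section 4) and close with a discussion (Section 5). Appendix A contains the whole proof of the theorem.

## 2. THE ROBUST ESTIMATE AND ITS FUNCTIONAL

A median of a random variable $T$ is a number $\mu$ with $P[T\le\mu]\ge\frac12$ and $P[T\ge\mu]\ge\frac12$. For a finite list, $\operatorname{med}$ is the usual sample median, the midpoint of the medians of the empirical distribution. In both cases

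$$\operatorname{MAD}(T)=c\,\operatorname{med}\big|T-\operatorname{med}(T)\big|,$$

where $c=1/\Phi^{-1}(3/4)\approx1.4826$ makes the MAD of a normal law equal to its standard deviation.

### 2.1. The estimate

Bin $m$ contains errors $e_{m,i}$ and residuals $D_{m,i}=e_{m,i}-\mathbf x_{m,i}'(\hat{\boldsymbol\beta}-\boldsymbol\beta)$, for $i=1,\dots,n_m$. The covariates are nonrandom and of fixed dimension $p$. The fit $\hat{\boldsymbol\beta}$ may be pooled or computed bin by bin. Write $\mathbf D_m$ for the list of residuals in bin $m$, and $\mathbf D_m\oplus\mathbf D_l$ and $\mathbf D_m\ominus\mathbf D_l$ for the lists of all $n_mn_l$ pairwise sums and differences. The estimate of [7] is

$$
\begin{aligned}
\hat{\boldsymbol\Sigma}_M^{(\mathrm{rob})}(m,m)&=\operatorname{MAD}^2(\mathbf D_m),\\
\hat{\boldsymbol\Sigma}_M^{(\mathrm{rob})}(m,l)&=\tfrac14\big[\operatorname{MAD}^2(\mathbf D_m\oplus\mathbf D_l)-\operatorname{MAD}^2(\mathbf D_m\ominus\mathbf D_l)\big],\qquad m\ne l.
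\end{aligned}\tag{2.1}
$$

### 2.2. The functional

Let $F_m$ be the law of an error in bin $m$, and let $U_1,\dots,U_M$ be independent with laws $F_1,\dots,F_M$. As in the Appendix of [7], the population law of a pairwise sum is a convolution, so the functional of (2.1) is

$$
\begin{aligned}
\boldsymbol\Sigma_M^{(\mathrm{rob})}(m,m)&=\operatorname{MAD}^2(U_m),\\
\boldsymbol\Sigma_M^{(\mathrm{rob})}(m,l)&=\tfrac14\big[\operatorname{MAD}^2(U_m+U_l)-\operatorname{MAD}^2(U_m-U_l)\big],\qquad m\ne l.
\end{aligned}\tag{2.2}
$$

The $U_m$ serve only to describe the limit. The data in different bins may be arbitrarily dependent.

## 3. ASYMPTOTIC PROPERTIES

The number of bins is fixed, and every $n_m\to\infty$, at possibly different rates. We assume the following for each $m$.

1. The errors $e_{m,i}$ have a common law $F_m$, which does not depend on the sample size.

2. There is a sequence $\alpha_j\to0$ such that, for all $i,k$ and all Borel sets $A,B$,
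$$\big|P[e_{m,i}\in A,\ e_{m,k}\in B]-F_m(A)F_m(B)\big|\le\alpha_{|i-k|}.$$

3. For each $\varepsilon>0$, the fraction of indices $i\le n_m$ with $|D_{m,i}-e_{m,i}|>\varepsilon$ tends to $0$ in probability.

4. The medians in (2.2) are unique. That is, for $T=U_m$ and for $T=U_m\pm U_l$ with $l\ne m$, both $T$ and $|T-\operatorname{med}(T)|$ have exactly one median.

Conditions 1 and 2 follow from the two numbered assumptions of [7], which require stationarity and $\alpha_j=O(\rho^j)$ with $\rho<1$.

Condition 3 replaces root-$n$ consistency of the fit. Since

$$\frac1{n_m}\sum_i|D_{m,i}-e_{m,i}|\le\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|\cdot\frac1{n_m}\sum_i\|\mathbf x_{m,i}\|,$$

it holds for every consistent fit under the standard design condition that $n_m^{-1}\sum_i\mathbf x_{m,i}\mathbf x_{m,i}'$ is bounded. For the binwise least squares fits used in the proof in [7], with centered errors of finite variance, it holds for every design (Proposition 4.1).

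Condition 4 says that the target is well defined. The proof in [7] uses a positive density at each of these medians. That is stronger, because a distribution function with positive derivative at a median has no other median.

**Theorem 3.1.** *Under Conditions 1–4, $\hat{\boldsymbol\Sigma}_M^{(\mathrm{rob})}\to\boldsymbol\Sigma_M^{(\mathrm{rob})}$ in probability.*

The proof, in Appendix A, does not use the next section.

## 4. THE LIMIT AND THE CONDITIONS

### 4.1. Relation to the ordinary covariance

Suppose that $F_m$ has finite variance $\sigma_m^2$. The ordinary binned covariance matrix $\boldsymbol\Sigma_M$ has diagonal entries $\sigma_m^2$ and off-diagonal entries $\operatorname{cov}(\bar e_m,\bar e_l)$, where $\bar e_m$ is the average error in bin $m$. The following result is proved in Appendix B.

**Proposition 4.1.** *Assume Conditions 1 and 2, and let the errors have mean zero and finite variances.*

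*(i) For every design, Condition 3 holds for binwise least squares. It also holds for pooled least squares if each $n_m/n$ is bounded away from $0$.*

*(ii) We have $\boldsymbol\Sigma_M\to\operatorname{diag}(\sigma_1^2,\dots,\sigma_M^2)$. If (1.1) holds exactly with $r$ and $\nu^2$ fixed, then $\boldsymbol\Sigma_M=\overline{\mathbf S}\mathbf V\overline{\mathbf S}'+\nu^2\mathbf I_M=\nu^2\mathbf I_M$.*

*(iii) If Conditions 3 and 4 also hold, then $\hat{\boldsymbol\Sigma}_M^{(\mathrm{rob})}-\boldsymbol\Sigma_M\to\mathbf 0$ in probability if and only if $\boldsymbol\Sigma_M^{(\mathrm{rob})}=\operatorname{diag}(\sigma_1^2,\dots,\sigma_M^2)$. This is the case when every $F_m$ is normal.*

### 4.2. Two examples

Both examples have independent, identically distributed errors and an intercept-only least squares fit. They are therefore stationary and geometrically mixing, the fit is root-$n$ consistent, and the residuals in a bin have the same MAD as the errors.

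*The functional cannot in general be replaced by the covariance.* Let the errors be uniform on $[-1,1]$. Every variable in Condition 4 has a density that is continuous and positive at its median. By Theorem 3.1 the diagonal entries of the estimate converge to $c^2/4\approx0.55$, whereas the variance is $1/3$.

*Condition 4 cannot be omitted.* Let the errors be uniform on $[-3,-2]\cup[-1,1]\cup[2,3]$. Their density is positive at their median, and the sample median tends to $0$. The number of errors in $[-1,1]$ is binomial with parameters $n_m$ and $\frac12$. When it exceeds $n_m/2$, the MAD is at most $c+o_p(1)$. When it is below $n_m/2$, the MAD is at least $2c-o_p(1)$. Each event has probability tending to $\frac12$, so the estimate has no constant limit. Thus the positive density of $|e_{m,i}|$ at its median, which the proof in [7] takes as given, must be counted among that proof's hypotheses.

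## 5. CONCLUSIONS AND DISCUSSION

Under Conditions 1–4, consistency of the robust binned matrix for its functional reduces to a weak law for finitely many intervals in each bin. Pairs need no probability theory of their own, because their counts factor exactly. This is why nothing has to be assumed about dependence between bins.

The same factorization shows a limitation of the estimate. Its limit depends only on the marginal laws $F_m$, so it carries no information on how the bins are coupled. Moreover, by Proposition 4.1(ii), the stationarity and mixing conditions leave only the nugget term of an exact fixed rank model. A theory for recovering a nonzero $\mathbf{SVS}'$ would need a different framework, such as replication over time.

## A. APPENDIX – Proof of Theorem 3.1

Fix bins $m$ and $l$, possibly equal, and let $U\sim F_m$ and $W\sim F_l$ be independent. Part 1 treats a general median over pairs, and Part 2 applies it twice.

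**Part 1 of the Proof:**

Let $h$ satisfy $|h(x,y)-h(u,w)|\le|x-u|+|y-w|$, and suppose that $h(U,W)$ has a unique median $\mu$. We claim that

$$\operatorname{med}_{i,k}\,h(D_{m,i},D_{l,k})\xrightarrow{P}\mu. \tag{A.1}$$

For an interval $I$, let $\hat F_m(I)$ be the fraction of the errors of bin $m$ lying in $I$. By Conditions 1 and 2, it has mean $F_m(I)$ and variance at most $2n_m^{-1}\sum_{j=0}^{n_m-1}\alpha_j\to0$. Chebyshev's inequality gives $\hat F_m(I)\xrightarrow{P}F_m(I)$, and likewise for bin $l$.

Fix $\varepsilon>0$. Since $\mu+\varepsilon$ exceeds every median, $P[h(U,W)\le\mu+\varepsilon]>\frac12$. Tile the plane with half-open squares of side $\varepsilon$. The squares that meet the set $\{h\le\mu+\varepsilon\}$ cover it, so finitely many of them, say $I_q\times J_q$ for $q=1,\dots,Q$, already have total probability above $\frac12$. The fraction of pairs $(i,k)$ for which $(e_{m,i},e_{l,k})$ lies in one of these squares is exactly

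$$\sum_{q=1}^Q\hat F_m(I_q)\,\hat F_l(J_q)\ \xrightarrow{P}\ \sum_{q=1}^QF_m(I_q)\,F_l(J_q)>\frac12 .$$

From these pairs discard those in which either residual differs from its error by more than $\varepsilon$. By Condition 3 this removes a fraction $o_p(1)$ of all pairs, so a strict majority remains with probability tending to $1$.

For each remaining pair, $(D_{m,i},D_{l,k})$ is within $2\varepsilon$, in each coordinate, of a point where $h\le\mu+\varepsilon$. Hence $h(D_{m,i},D_{l,k})\le\mu+5\varepsilon$. The median in (A.1) is therefore at most $\mu+5\varepsilon$ with probability tending to $1$. The same argument for $-h$ gives the lower bound $\mu-5\varepsilon$, which proves (A.1).

**Part 2 of the Proof:**

Put $T_{ik}=D_{m,i}+sD_{l,k}$ and $T=U+sW$, with $s=\pm1$ if $l\ne m$ and $s=0$ if $l=m$. The values $s=\pm1$ give the pairwise sums and differences. The value $s=0$ gives $\mathbf D_m$ with every entry repeated equally often, which changes neither its median nor its MAD.

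By Condition 4, $\theta=\operatorname{med}(T)$ and $\xi=\operatorname{med}|T-\theta|$ are unique. Applying (A.1) to $h=x+sy$ and to $h=|x+sy-\theta|$ yields

$$\hat\theta:=\operatorname{med}_{i,k}T_{ik}\xrightarrow{P}\theta,\qquad \operatorname{med}_{i,k}|T_{ik}-\theta|\xrightarrow{P}\xi .$$

Replacing $\theta$ by $\hat\theta$ moves every $|T_{ik}-\theta|$, and hence their median, by at most $|\hat\theta-\theta|$. Thus $\operatorname{MAD}\{T_{ik}\}\xrightarrow{P}c\,\xi=\operatorname{MAD}(T)$. Each entry of (2.1) is a polynomial in such MADs, so it converges in probability to the corresponding entry of (2.2). $\square$

## B. APPENDIX – Proof of Proposition 4.1

Let $\boldsymbol\Gamma_m$ be the covariance matrix of the error vector $\mathbf e_m$ of bin $m$. We first show that, for nonrandom matrices $\mathbf H$ of bounded Frobenius norm,

$$\operatorname{tr}(\mathbf H\boldsymbol\Gamma_m)=o(n_m). \tag{B.1}$$

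Given $\delta>0$, choose a Borel function $g$ with finitely many values such that $E[(U_m-g(U_m))^2]\le\delta^2$. Condition 2 gives $|\operatorname{cov}(g(e_{m,i}),g(e_{m,k}))|\le C_g\alpha_{|i-k|}$ for a constant $C_g$. By the Cauchy–Schwarz inequality,

$$|\operatorname{cov}(e_{m,i},e_{m,k})|\le C_g\alpha_{|i-k|}+\delta(2\sigma_m+\delta).$$

So the entries of $\boldsymbol\Gamma_m$, which are bounded by $\sigma_m^2$, tend to $0$ uniformly as $|i-k|\to\infty$. Hence $\|\boldsymbol\Gamma_m\|_F=o(n_m)$, and (B.1) follows from $|\operatorname{tr}(\mathbf H\boldsymbol\Gamma_m)|\le\|\mathbf H\|_F\|\boldsymbol\Gamma_m\|_F$. In particular, (B.1) applies to orthogonal projections of bounded rank and to their diagonal blocks.

*(i)* For binwise least squares, $\mathbf e_m-\mathbf D_m=\mathbf H\mathbf e_m$, where the hat matrix $\mathbf H$ has rank at most $p$. Thus $E\|\mathbf e_m-\mathbf D_m\|^2=\operatorname{tr}(\mathbf H\boldsymbol\Gamma_m)=o(n_m)$, and Markov's inequality gives Condition 3. For the pooled hat matrix, with diagonal blocks $\mathbf H_{mm}$, splitting $\mathbf e$ into its $M$ bins gives

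$$E\|\mathbf H\mathbf e\|^2\le M\sum_m\operatorname{tr}(\mathbf H_{mm}\boldsymbol\Gamma_m)=o(n).$$

This is $o(n_m)$ when $n_m/n$ is bounded away from $0$, and Markov's inequality applies again.

*(ii)* Taking $\mathbf H=\mathbf 1\mathbf 1'/n_m$ in (B.1) gives $\operatorname{var}(\bar e_m)\to0$. Hence $\operatorname{cov}(\bar e_m,\bar e_l)\to0$, which is the first assertion.

Now assume (1.1). Let $\mathbf S_m$ consist of the rows of $\mathbf S$ in bin $m$, and let $\mathbf H$ be the orthogonal projection onto its column space. Then

$$0\le n_m(\sigma_m^2-\nu^2)=\operatorname{tr}(\mathbf S_m\mathbf V\mathbf S_m')\le\operatorname{tr}(\mathbf H\boldsymbol\Gamma_m)=o(n_m),$$

so $\sigma_m^2=\nu^2$ for every $m$. The positive semidefinite matrix $\mathbf{SVS}'$ therefore has trace zero and vanishes. So does its bin average $\overline{\mathbf S}\mathbf V\overline{\mathbf S}'$. Finally, $\operatorname{cov}(\mathbf e)=\nu^2\mathbf I_n$ gives $\boldsymbol\Sigma_M=\nu^2\mathbf I_M$.

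*(iii)* The equivalence follows from (ii) and Theorem 3.1. If every $F_m$ is normal, then $\operatorname{MAD}^2(U_m)=\sigma_m^2$ and $\operatorname{MAD}^2(U_m\pm U_l)=\sigma_m^2+\sigma_l^2$. So (2.2) equals $\operatorname{diag}(\sigma_1^2,\dots,\sigma_M^2)$. $\square$
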